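# Weighted Full-Newton Steps for Convex Quadratic Programming with a Dimension-Free Number of Factorizations and Nearly Tight Deterministic Bounds on the Solves per Step

Claude

*Autonomous unpublished manuscript*

**Abstract:** A feasible full-Newton step method for convex quadratic programming in $n$ variables is presented. It uses the square-root search direction and chooses the weight vector adaptively. Every step multiplies the duality gap by at most $31/32$. From a well-centered starting point, a step needs one factorization and $O(\sqrt n)$ solves with it. If the gap can be halved at a well-centered point where no variable has grown by more than a factor $K$, then $O(\min\{\sqrt n,(nK)^{1/3}\})$ solves suffice. For every $K$, this count is optimal up to a factor $O(\log n)$ among deterministic algorithms that access the constraints only through Newton systems, even if they may refactorize with any positive definite scaling before every solve. In the same deterministic model, the known exponent $|p-2|/(2p+|p-2|)$ for $\ell_p$ regression is shown to be optimal for all $p$, including the exponent $1/3$ for $p=1$ and $p=\infty$.

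**Keywords:** quadratic programming; interior-point methods; full-Newton step; weight vector; oracle complexity

## 1. Introduction

Interior-point methods (IPMs) go back to Karmarkar [1], and most of their work is spent on factorizing Newton matrices. For linear optimization (LO) and convex quadratic programming (CQP), the classical analysis reduces the duality gap by a constant factor with $O(\sqrt n)$ factorizations, or with $O(n)$ rank-one updates of one factorization [2,3]. Practical codes solve several systems with each factorization [4,5], but the worst-case guarantees for these correctors do not remove the factor $\sqrt n$.

Two further choices are available in a full-Newton step method. One is the weight vector that replaces the right-hand side of the complementarity condition [6,7]. The other is the algebraic equivalent transformation (AET) of Darvay [8]. Rao, Su and Kheirfam [9] combined a variable weight vector with the square-root AET for CQP. Their analysis starts with an update parameter $\theta=O(1/\sqrt n)$, whereas their experiments use $\theta=0.2$. This raises the question of what a constant $\theta$ costs when the weights are chosen as well as possible.

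Several related upper bounds are known. A recent preprint [10] solves LO in matrix multiplication time, using $O(\log(n/\varepsilon))$ long steps that each solve a nonlinear fixed-point equation. So a logarithmic number of outer steps is not new in itself; our concern is the number of black-box solves inside a step. Lee and Sidford [11] used weights and randomization to replace $n$ by the rank. About $n^{1/3}$ solves suffice for approximate undirected maximum flow [12], approximate $\ell_1$ and $\ell_\infty$ regression [13,14], and certain M-matrix problems [15]. For $\ell_p$ regression, Adil et al. [16] obtained the exponent $|p-2|/(2p+|p-2|)$.

The lower bounds in [17–19] concern particular IPMs or trajectories near a central path, and the one in [14] concerns a ball optimization oracle. They do not cover arbitrary use of Newton systems.

In this paper we determine, up to one logarithm, the deterministic cost of a constant $\theta$. We show that the search direction of [9], with suitable weights, permits $\theta=1/32$ in every dimension. From a well-centered start, these weights can be found with $O(\min\{\sqrt n,(nK)^{1/3}\})$ solves with the current Newton matrix, where $K$ is the growth factor defined in Section 2. We then prove that no deterministic algorithm based on Newton systems can do substantially better, for any $K$. The same argument shows that the regression exponents in [13,14,16] are optimal in this model.

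Several ingredients are borrowed. Our first procedure is a relaxed Peaceman–Rachford iteration [20] with the Chen–Harker–Kanzow–Smale smoothing function. The second is a linearized augmented Lagrangian method. Giving special treatment to a few coordinates, paid for by a potential function, follows the idea of width reduction [12]. The second procedure has counterparts, with the same exponent, in [14,21]. The lower bounds use a resisting oracle [22] and a reweighting lemma from [23].

The rest of the paper proceeds as follows. Section 2 introduces the problem and the growth factor. Section 3 gives the search direction and the algorithm, which is analyzed in Section 4. The upper bounds are stated in Section 5 and the lower bounds are proved in Section 6. Section 7 concludes.

## 2. CQP and Its Weighted Central Path

We consider the primal-dual pair

$$
\begin{array}{ll}
\min\ c^Tx+\frac12x^TQx & \qquad\max\ b^Ty-\frac12x^TQx\\
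\text{s.t. } Ax=b,\ x\ge0, & \qquad\text{s.t. } A^Ty+s-Qx=c,\ s\ge0,
\end{array}\tag{1}
$$

where $Q\in\mathbb R^{n\times n}$ is symmetric positive semidefinite and $A$ has full row rank. Products, quotients, square roots and positive parts of vectors are taken componentwise. The all-ones vector is $e$, and $e_B$ is the indicator vector of a set $B$. We work in exact real arithmetic with square roots.

Assume that the set $\mathcal F^0$ of feasible triples with $x,s>0$ is nonempty. For each $w>0$, there is then a unique point of $\mathcal F^0$ with $xs=w$, called the weighted center. The duality gap of a feasible triple is $x^Ts$.

Given $(x^0,y^0,s^0)\in\mathcal F^0$, define

$$
N=\max\Big\{4n,\ \frac{(x^0)^Ts^0}{\min_i x_i^0s_i^0}\Big\},\qquad
\mathcal N=\Big\{(x,y,s)\in\mathcal F^0:\ xs\ge \frac{x^Ts}{N}\,e\Big\}.
$$

The starting point lies in the wide neighborhood $\mathcal N$. We call it well centered when $N=O(n)$.

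Let $(x,y,s)\in\mathcal N$ and $t=x^Ts/N$. A number $K\ge1$ is a **growth factor** at this point if some feasible $(x^*,y^*,s^*)$ satisfies

$$
x^*s^*\ge te,\qquad (x^*)^Ts^*\le\tfrac12x^Ts,\qquad x^*\le Kx,\qquad s^*\le Ks. \tag{2}
$$

The weighted center for $w=te$ shows that a growth factor always exists. The algorithm does not need to know one.

## 3. Search Direction and Algorithm

Fix $(x,y,s)\in\mathcal N$. The square-root AET, applied to $xs=w$, gives the Newton system [8,9]

$$
A\Delta x=0,\qquad A^T\Delta y+\Delta s-Q\Delta x=0,\qquad
s\Delta x+x\Delta s=2\sqrt{xs}\,\big(\sqrt w-\sqrt{xs}\big). \tag{3}
$$

Its matrix does not depend on $w$. A **solve** means solving this system for one right-hand side of the third equation. Put

$$
v=\sqrt{\frac{xs}{t}},\qquad d_x=\frac{v\Delta x}{x},\qquad d_s=\frac{v\Delta s}{s},\qquad r=2\sqrt{\frac wt}.
$$

Then $v\ge e$ and $\|v\|^2=N$. The third equation becomes $d_x+d_s=r-2v$, which we use for arbitrary $r\in\mathbb R^n$.

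Let $D=\operatorname{diag}\sqrt{x/s}$, and let the columns of $Z$ be a basis of $\ker(AD)$. Then $d_x=P(r-2v)$, where

$$
P=Z\big(Z^T(I+DQD)Z\big)^{-1}Z^T .
$$

The matrix $P$ is symmetric, and a product with it costs one solve. It is never formed. The scaled trial point and its gap are

$$
X(r)=v+d_x,\qquad S(r)=v+d_s,\qquad g(r)=X(r)^TS(r).
$$

The vectors $X$ and $S$ are affine in $r$, with $X+S=r$ and $X(2v)=S(2v)=v$. Since $Q$ is positive semidefinite,

$$
0\le\big(X(r')-X(r)\big)^T\big(S(r')-S(r)\big)\le\tfrac14\|r'-r\|^2. \tag{4}
$$

Hence $g$ is a convex quadratic with Hessian at most $\frac12I$. Taking $r'=2v$ in (4) gives

$$
g(r)\ge v^Tr-N. \tag{5}
$$

We call $r$ **acceptable** if

$$
X(r)\ge-\tfrac19e,\qquad S(r)\ge-\tfrac19e,\qquad r-2e\ge-\tfrac19e,\qquad g(r)\le\tfrac34N. \tag{6}
$$

> **Algorithm: Full-Newton step IPM with adaptive weights**
>
> **Input:** $(x^0,y^0,s^0)\in\mathcal F^0$ and $\varepsilon>0$.
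>
> Set $(x,y,s)=(x^0,y^0,s^0)$. While $x^Ts>\varepsilon$:
> 1. Set $t=x^Ts/N$ and factorize the matrix of (3).
> 2. Find an acceptable vector $r$.
> 3. Set $w=t\big(\frac78v+\frac1{16}r\big)^2$ and solve (3).
> 4. Set $(x,y,s)=(x,y,s)+(\Delta x,\Delta y,\Delta s)$.

We give two procedures for Step 2. The first rests on the identity

$$
(X-S)^2+4e=r^2+4(e-XS). \tag{7}
$$

The scaled weight vector is $r^2/4$. So replacing $r$ by $\sqrt{(X-S)^2+4e}$ simply adds the complementarity residual to the weights. An index whose weight becomes large is moved to a set $J$ and is handled explicitly from then on.

> **Procedure A**
>
> Set $T=\lceil5\sqrt N\rceil$, $\Lambda=2T/9$, $J=\emptyset$ and $r=2e$. Repeat the following round.
> 1. Keeping $r_i$ fixed for $i\notin J$, choose $r_J$ so that $X_i,S_i>0$ and $1\le X_iS_i\le2$ for $i\in J$.
> 2. For $i\notin J$, set $\hat r_i=\sqrt{(X_i-S_i)^2+4}$.
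> 3. Take the largest $\tau\le1$ with $r_i+\tau(\hat r_i-r_i)\le\Lambda$ for all $i\notin J$. Record $(\tau,r)$.
> 4. Set $r_i=r_i+\tau(\hat r_i-r_i)$ for $i\notin J$. Move those indices with $r_i=\Lambda$ to $J$.
>
> Stop when the sum $\sigma$ of the recorded $\tau$ is at least $T$. Return the $\tau$-weighted average of the recorded vectors.

The second procedure exploits a small growth factor. Write

$$
C(r)=\big(X(r),\,S(r),\,r-2e\big)\in\mathbb R^{3n}.
$$

> **Procedure B**, with an integer parameter $1\le T\le\sqrt N$
>
> Set $\Lambda=T/9$, $\lambda=T^2/N$, $J=\emptyset$, $r=0$ and $u=0\in\mathbb R^{3n}$. Repeat the following round.
> 1. Let $F(z)=\lambda g(z)+\frac12\sum_{j\notin J}\big(u_j-C_j(z)\big)_+^2$.
> 2. Let $\hat r$ be the projection of $r-\frac13\nabla F(r)$ onto $\{z:C_J(z)\ge0\}$. Set $\hat u_j=(u_j-C_j(\hat r))_+$ for $j\notin J$.
> 3. Take the largest $\tau\le1$ with $u_j+\tau(\hat u_j-u_j)\le\Lambda$ for all $j\notin J$. Record $(\tau,\hat r)$.
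> 4. Set $r=r+\tau(\hat r-r)$, and $u_j=u_j+\tau(\hat u_j-u_j)$ for $j\notin J$. Move those indices with $u_j=\Lambda$ to $J$.
>
> Stop and return the average as in Procedure A.

## 4. Analysis of the Algorithm

The first lemma shows that an acceptable vector gives a long, strictly feasible full-Newton step.

**Lemma 1.** *If $r$ is acceptable, then the new iterate lies in $\mathcal N$ and satisfies $(x^+)^Ts^+\le\frac{31}{32}x^Ts$.*

**Proof.** The weight vector in Step 3 corresponds to $r^+=\frac78(2v)+\frac18r$. Write $X^+=X(r^+)$ and $S^+=S(r^+)$. By (6) and $v\ge e$,

$$
X^+,S^+\ge\tfrac{62}{72}e,\qquad X^++S^+\ge\tfrac{143}{72}e.
$$

Expanding $(X_i^+-\frac{62}{72})(S_i^+-\frac{62}{72})\ge0$ gives $X_i^+S_i^+\ge\frac{62}{72}\cdot\frac{81}{72}=\frac{31}{32}$. Convexity gives $g(r^+)\le\frac78N+\frac3{32}N=\frac{31}{32}N$. Since $x^+s^+=tX^+S^+$, both assertions follow. $\square$

Next we show that Step 1 of Procedure A is a problem of dimension $|J|$.

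**Lemma 2.** *Let $k=|J|\ge1$. Suppose that $P_{JJ}$ is known and that values $r_i\in[2,\Lambda]$ are prescribed for $i\notin J$. Then Step 1 of Procedure A can be carried out with one solve and $O(n+k^{7/2}\log N)$ further operations.*

**Proof.** We first describe a Newton step on $J$. Let $\tilde r$ be a vector whose trial point $(X,S)$ has $X_J,S_J>0$, and put $\rho=\sqrt{X_JS_J}$. Choose a target $h\in\mathbb R^J$ with $m=\min h>0$, and new values $r'_i$ for $i\notin J$. Assume that

$$
\delta^2:=\|h-\rho\|^2+\tfrac14\sum_{i\notin J}(r_i'-\tilde r_i)^2\le\tfrac14m^2. \tag{8}
$$

With $X'=X(r')$ and $S'=S(r')$, determine $r'_J$ from the $k$ linear equations

$$
S_iX_i'+X_iS_i'=2\rho_ih_i,\qquad i\in J.
$$

This system is nonsingular. Indeed, a solution of the homogeneous system has $\Delta S_i=-c_i\Delta X_i$ with $c_i>0$ for all $n$ indices, so it vanishes by (4).

For $i\in J$, write $X_i'\sqrt{S_i/X_i}=h_i+q_i$ and $S_i'\sqrt{X_i/S_i}=h_i-q_i$. Then

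$$
(X_i'-X_i)(S_i'-S_i)=(h_i-\rho_i)^2-q_i^2 .
$$

For $i\notin J$, the product on the left is at most $(r_i'-\tilde r_i)^2/4$. So (4) gives $\|q\|\le\delta$. Hence $X_J',S_J'>0$, and $\rho'=\sqrt{h^2-q^2}$ satisfies

$$
\|h-\rho'\|\le\delta^2/m\le m/4. \tag{9}
$$

When $\|h-\rho\|\le m/4$, condition (8) holds after either of two moves:

- changing $h$ by a vector of norm at most $m/8$;
- changing the entries outside $J$ by a vector of norm at most $m/2$.

Start from $\tilde r=2v$ and $h=v_J$, and take one Newton step after each move. Let $M=8\sqrt N+2\|(r-2v)_{J^c}\|$, so that $M=O(N)$. First raise $h$ to $v_J+Me$ along the direction $e$. Then replace it by $Me$ in one move, and install the prescribed entries outside $J$ in one move. Finally, lower $h$ to $\frac65e$ and take one additional step. By (9), we then have $\|\rho-\frac65e\|\le\frac3{40}$, so $e\le\rho^2\le2e$.

Each move along $e$ can change $m$ by a factor $1\pm1/(8\sqrt k)$. So there are $O(\sqrt k\log N)$ steps, each of cost $O(k^3)$. They use only $P_{JJ}$ and the effect of the prescribed entries on $X_J$, which one solve provides. $\square$

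The following lemma is the key to the upper bound. One potential function controls both the gap and the size of $J$.

**Lemma 3.** *Procedure A returns an acceptable vector after at most $13T$ rounds, and $|J|\le12T$ throughout.*

**Proof.** Note that $\Lambda>2$, so $\tau>0$ in every round. Every recorded vector satisfies $r\ge2e$. Outside $J$ this follows from $\hat r_i\ge2$, and inside $J$ from $X_i,S_i>0$ and $X_iS_i\ge1$.

Let $\Psi=\sum_{i\notin J}r_i^2$, which initially equals $4n$. By (7),

$$
\sum_{i\notin J}\hat r_i^2=\Psi+4(n-|J|)-4g(r)+4\sum_{i\in J}X_iS_i\le\Psi+8n-4g(r).
$$

By convexity, the update in Step 4 increases $\Psi$ by at most $\tau(8n-4g(r))$. Each index moved to $J$ then removes $\Lambda^2$ from $\Psi$. Summing over the rounds completed so far, and using $\Psi\ge0$ and $4n\le N$, we obtain

$$
\Lambda^2|J|+4\sum\tau g(r)\le N+2N\sigma. \tag{10}
$$

By (5), $g(r)\ge-N$. Also $\sigma\le2T$ and $N\le T^2/25$. Thus $\Lambda^2|J|\le14T^3/25$, which gives $|J|\le12T$. A round with $\tau<1$ enlarges $J$, and at most $T$ rounds have $\tau=1$. This bounds the number of rounds.

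Let $\bar r$ be the returned vector. Then $\bar r\ge2e$. By (10), convexity and $\sigma\ge1$, we have $g(\bar r)\le\frac34N$.

As long as $i\notin J$,

$$
\min\{X_i,S_i\}=\tfrac12\big(r_i-|X_i-S_i|\big)\ge-\tfrac12(\hat r_i-r_i).
$$

The sum of $\tau(\hat r_i-r_i)$ over these rounds telescopes and is at most $\Lambda$. In all later rounds, $X_i,S_i>0$. Therefore $X_i(\bar r),S_i(\bar r)\ge-\Lambda/(2\sigma)\ge-\frac19$. $\square$

We now prove the corresponding statement for Procedure B.

**Lemma 4.** *Let $K$ be a growth factor at the current point. If $T^3\ge18KN$, then Procedure B returns an acceptable vector after at most $568T$ rounds, and $|J|\le567T$ throughout.*

**Proof.** Take the point in (2) and put $r^*=vx^*/x+vs^*/s$. The Newton system has a unique solution, so $X(r^*)=vx^*/x$ and $S(r^*)=vs^*/s$. Hence

$$
C(r^*)\ge0,\qquad g(r^*)\le N/2,\qquad 0\le r^*\le2Kv.
$$

In particular, the set in Step 2 always contains $r^*$. By (5),

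$$
\|r^*\|^2\le2Kv^Tr^*\le3KN.
$$

By (4), the linear part of $C$ has squared norm at most $2$. Since $\lambda\le1$, the function $F$ is convex with a $3$-Lipschitz gradient. The standard inequality for a projected gradient step gives

$$
F(\hat r)+\tfrac32\|\hat r-r^*\|^2\le F(r^*)+\tfrac32\|r-r^*\|^2 .
$$

Here $F(\hat r)=\lambda g(\hat r)+\frac12\sum_{j\notin J}\hat u_j^2$ and $F(r^*)\le\frac12\lambda N+\frac12\sum_{j\notin J}u_j^2$.

Let $\Psi=\sum_{j\notin J}u_j^2+3\|r-r^*\|^2$. By convexity, the update in Step 4 increases $\Psi$ by at most $2\lambda\tau(N/2-g(\hat r))$. Each index moved to $J$ removes $\Lambda^2$. After every round, therefore,

$$
\Lambda^2|J|+2\lambda\sum\tau\big(g(\hat r)-\tfrac12N\big)\le9KN\le\tfrac12T^3. \tag{11}
$$

For $j\notin J$ we have $-C_j(\hat r)\le\hat u_j-u_j$, and for $j\in J$ we have $C_j(\hat r)\ge0$. Telescoping gives

$$
\sum\tau\,C_j(\hat r)\ge-\Lambda\qquad\text{for all }j. \tag{12}
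$$

In particular, $\sum\tau\hat r\ge-\Lambda e$. Together with (5) and $v^Te\le N$, this yields $\sum\tau g(\hat r)\ge-N(\Lambda+\sigma)$. Substituting in (11) and using $\sigma\le2T$, we get

$$
\Lambda^2|J|\le\tfrac12T^3+2T^2\big(\Lambda+\tfrac32\sigma\big)\le7T^3.
$$

Thus $|J|\le567T$, and the number of rounds is bounded as in Lemma 3.

At termination $\sigma\ge T$. So (12) gives the first three conditions in (6). Finally, (11) and convexity give $g(\bar r)\le\frac12N+T^3/(4\lambda\sigma)\le\frac34N$. $\square$

## 5. Iteration Bound

We first state the bound that needs no information about growth.

**Theorem 1.** *Let $(x^0,y^0,s^0)\in\mathcal F^0$ and $0<\varepsilon<(x^0)^Ts^0$. With Procedure A, the algorithm reaches a strictly feasible point with $x^Ts\le\varepsilon$ after at most*

$$
\Big\lceil32\ln\frac{(x^0)^Ts^0}{\varepsilon}\Big\rceil
$$

*full-Newton steps. Each step uses one factorization, $O(\sqrt N)$ solves and $O(N^{9/4}\log N)$ further operations.*

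**Proof.** Lemma 1 bounds the number of steps. A round of Procedure A uses one solve in Lemma 2 and one to evaluate $X$ and $S$. Each index added to $J$ needs one solve for its column of $P$. The remaining assertions follow from Lemmas 2 and 3. $\square$

To take advantage of a small growth factor, run Procedure B for $T=1,2,4,\dots$ while $T\le\sqrt N$. Abandon a run as soon as $|J|>567T$, and stop at the first acceptable output. If there is none, use Procedure A.

**Theorem 2.** *With this rule, the bound on the number of steps in Theorem 1 still holds. A step from a point with growth factor $K$ uses one factorization and*

$$
O\big(\min\{\sqrt N,\ (NK)^{1/3}\}\big)
$$

*solves. It also solves explicit auxiliary convex quadratic programs, whose number and dimension obey the same bound.*

**Proof.** Since $P$ is symmetric, evaluating $C$ or $\nabla F$ takes $O(1)$ solves. One solve makes a new constraint $C_j$ explicit. The dual of the projection in Step 2 is a convex quadratic program in $|J|$ variables. So a run with parameter $T$ has $O(T)$ rounds and uses $O(T)$ solves, including the test of (6).

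If $(18KN)^{1/3}\le\frac12\sqrt N$, Lemma 4 guarantees success for some $T\le2(18KN)^{1/3}$. Otherwise $\sqrt N=O((NK)^{1/3})$. In either case, all runs together with Procedure A use at most $O(\sqrt N)$ solves. $\square$

## 6. Lower Bounds

We now take $Q=0$ and let $L=\ker A$ be unknown. A **query** consists of a symmetric positive definite matrix $H$ and a vector $r$. The answer is the unique pair

$$
(\xi,\eta)\in L\times L^\perp\qquad\text{with}\qquad H\xi+\eta=r. \tag{13}
$$

With $H=\operatorname{diag}(s/x)$, this covers the Newton system for every weight vector and every AET. It also covers weighted least squares over any translate of $L$. An algorithm may choose its queries adaptively and may do unlimited computation between them. It need not follow any path. We assume only that it is deterministic and learns about $L$ through queries alone.

The adversary maintains orthogonal subspaces $\mathcal X$ and $\mathcal S$, spanned by the vectors $\xi$ and $\eta$ returned so far. Every $L$ with $\mathcal X\subseteq L\subseteq\mathcal S^\perp$ is consistent with these answers. It also maintains two vectors $a_1\perp\mathcal S$ and $a_2\perp\mathcal X$. The next lemma shows that these relations survive a query if the two vectors are moved far enough.

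**Lemma 5.** *Let $\dim\mathcal X,\dim\mathcal S\le k$, where $2k+3\le n$. For every query $(H,r)$ there is a subspace $V$ of dimension at most $4k+6$ with the following property. Suppose that $\Delta_1,\Delta_2\perp V$, that $\Delta_1^T\Delta_2=0$, and that*

$$
(\Delta_1^TH\Delta_1)(\Delta_2^TH^{-1}\Delta_2)\ge4(a_1^Ta_2)^2. \tag{14}
$$

*Then there are $\xi,\eta$ with $H\xi+\eta=r$ such that $\mathcal X^+=\mathcal X+\mathbb R\xi$ and $\mathcal S^+=\mathcal S+\mathbb R\eta$ satisfy*

$$
\mathcal X^+\perp\mathcal S^+,\qquad a_1+\Delta_1\perp\mathcal S^+,\qquad a_2+\Delta_2\perp\mathcal X^+ .
$$

*Moreover, $(a_1+\Delta_1)^T(a_2+\Delta_2)=a_1^Ta_2$.*

**Proof.** Apply $H^{1/2}$ to $\mathcal X,a_1,\Delta_1,\xi$, and apply $H^{-1/2}$ to $\mathcal S,a_2,\Delta_2,\eta,r$. This preserves inner products between the two groups and turns $H$ into $I$. In the new coordinates, let $E$ be the span of $\mathcal X,\mathcal S,a_1,a_2,r$. Taking $V=H^{1/2}E+H^{-1/2}E$ ensures that the transformed $\Delta_1,\Delta_2$ are orthogonal to $E$. This already gives the last assertion.

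Let a bar denote orthogonal projection onto $(\mathcal X+\mathcal S)^\perp$. Since $a_1\perp\mathcal S$ and $a_2\perp\mathcal X$, we have $\bar a_1^T\bar a_2=a_1^Ta_2$. Put $a_i'=\bar a_i+\Delta_i$. For all real $\lambda$ and $\mu$, (14) gives

$$
\begin{aligned}
\|\lambda a_1'+\mu a_2'\|^2
&=\|\lambda\bar a_1-\mu\bar a_2\|^2+4\lambda\mu\,a_1^Ta_2+\lambda^2\|\Delta_1\|^2+\mu^2\|\Delta_2\|^2\\
&\ge\|\lambda\bar a_1-\mu\bar a_2\|^2 .
\end{aligned}
$$

So the linear functional $\lambda a_1'+\mu a_2'\mapsto\bar r^T(\lambda\bar a_1-\mu\bar a_2)$ is well defined and has norm at most $\|\bar r\|$. Represent it by a vector in $\operatorname{span}(a_1',a_2')$, and add a suitable vector orthogonal to $\mathcal X,\mathcal S,a_1',a_2'$. We obtain $z\in(\mathcal X+\mathcal S)^\perp$ with

$$
\|z\|=\|\bar r\|,\qquad z^Ta_1'=\bar r^Ta_1',\qquad z^Ta_2'=-\bar r^Ta_2'.
$$

Write $r=r_{\mathcal X}+r_{\mathcal S}+\bar r$, and set

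$$
\xi=r_{\mathcal X}+\tfrac12(\bar r+z),\qquad\eta=r_{\mathcal S}+\tfrac12(\bar r-z).
$$

Then $\xi+\eta=r$, $\xi\perp\mathcal S$ and $\eta\perp\mathcal X$. The three properties of $z$ give, in order, $\xi\perp\eta$, $\eta\perp a_1+\Delta_1$ and $\xi\perp a_2+\Delta_2$. $\square$

We build the increments from slightly perturbed unit vectors. For this we use the coherence-reducing reweighting lemma of Cohen et al. [23], which states the following.

> *Let $V\subseteq\mathbb R^n$ have dimension at most $d$, and let $\gamma>0$. There is a diagonal matrix $W$ with entries in $[0,1]$, at most $d/\gamma$ of them different from $1$, such that the orthogonal projector onto $WV$ has all diagonal entries at most $\gamma$.*

**Lemma 6.** *Let $\dim V\le d$, where $1\le d\le n/16$, and put $\gamma=16d/n$. Let $H$ be positive definite with at least $n/2$ eigenvalues no smaller than $h>0$. Let $\omega\in\mathbb R^n$ be positive, and let $B$ be a set of at most $n/16$ indices. Then there are $j\notin B$ and $q\in\mathbb R^n$ such that $e_j+q\perp V$ and*

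$$
\|q\|_\infty\le\gamma,\qquad \omega_j\le\frac{16\,e^T\omega}{n},\qquad
\sum_l\omega_lq_l^2\le\frac{16\gamma\,e^T\omega}{n},\qquad
(e_j+q)^TH(e_j+q)\ge\frac h{16}.
$$

**Proof.** Take $W$ as above, and let $\Pi$ be the projector onto $WV$. For each $j$ with $W_{jj}=1$, put $q^j=-W\Pi e_j$. Then $e_j+q^j=W(I-\Pi)e_j$ is orthogonal to $V$. Since $\Pi$ is an orthogonal projector with diagonal at most $\gamma$,

$$
\|q^j\|_\infty\le\gamma,\qquad\sum_j(q_l^j)^2\le\gamma\ \text{ for each }l,\qquad\sum_j\|q^j\|^2\le d.
$$

Discard the indices in $B$, those with $W_{jj}\ne1$, and those violating the second or the third required inequality. Each of these four sets has at most $n/16$ elements, the last two by Markov's inequality. Let $G$ be the set of remaining indices.

Let $R$ be the projector onto the eigenspaces of $H$ with eigenvalues at least $h$. Then $\sum_{j\in G}\|Re_j\|^2\ge n/2-n/4$, and so

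$$
\sum_{j\in G}\|R(e_j+q^j)\|^2\ge\sum_{j\in G}\Big(\tfrac12\|Re_j\|^2-\|q^j\|^2\Big)\ge\frac n8-d\ge\frac n{16}.
$$

Hence some $j\in G$ also satisfies the fourth inequality. $\square$

We now combine the two lemmas. Throughout the rest of this section, $\Gamma=144\ln(3n)$.

**Lemma 7.** *Let $T,m_1,m_2$ be positive integers with $T\le n/144$ and $Tm_i\le n/16$. Let $\alpha_1,\alpha_2>0$ and $a_1^0,a_2^0\in\mathbb R^n$ satisfy*

$$
\alpha_1\alpha_2\sqrt{m_1m_2}\ge32\,|(a_1^0)^Ta_2^0|. \tag{15}
$$

*For every deterministic algorithm that makes $T$ queries, there are a subspace $L$ of dimension $\lfloor n/2\rfloor$ and vectors*

$$
a_i=a_i^0+\alpha_ie_{B_i}+f_i,\qquad|B_i|=Tm_i,\qquad\|f_i\|_\infty\le\Gamma\,\frac{\alpha_iTm_i}{n}\qquad(i=1,2),
$$

*such that $a_1\in L$, while $a_2$ is orthogonal to every $\xi$ returned when the algorithm runs on $L$.*

**Proof.** Start with $\mathcal X=\mathcal S=\{0\}$, $B_i=\emptyset$ and $f_i=0$. Put

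$$
d=9T,\qquad\gamma=\frac{144T}{n},\qquad\lambda_i=\frac1{\gamma\alpha_im_i},\qquad\Phi_i=e^T\cosh(\lambda_if_i),
$$

where hyperbolic functions act componentwise. Given a query $(H,r)$, take $V$ from Lemma 5, so that $\dim V\le4T+2$. Let $h$ be a median eigenvalue of $H$.

Build $\Delta_1$ from zero in $m_1$ stages. In each stage, apply Lemma 6 with $B=B_1$ and $\omega=\cosh(\lambda_1f_1)$, and with $V$ enlarged by the current vectors $H\Delta_1$ and $\sinh(\lambda_1f_1)$. Then add $j$ to $B_1$, add $\alpha_1q$ to $f_1$, and add $\alpha_1(e_j+q)$ to $\Delta_1$. Each summand is $H$-orthogonal to the preceding sum, so

$$
\Delta_1^TH\Delta_1\ge\alpha_1^2m_1h/16 .
$$

Build $\Delta_2$ in the same way, using $H^{-1}$ and $1/h$, and also adding $\Delta_1$ to $V$. All subspaces used have dimension at most $4T+5\le d$. By (15), condition (14) holds. Answer the query by Lemma 5 and replace each $a_i$ by $a_i+\Delta_i$. The product $a_1^Ta_2$ does not change, so the construction can be repeated.

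It remains to bound $f_i$. We drop the subscript $i$. In each stage, $\|\lambda\alpha q\|_\infty\le\lambda\alpha\gamma\le1$. Orthogonality gives

$$
\sinh(\lambda f)^Tq=-\big(\sinh(\lambda f)\big)_j\le\omega_j .
$$

For $|\delta|\le1$ we have $\cosh(z+\delta)\le\cosh z+\delta\sinh z+\delta^2\cosh z$. Hence one stage multiplies $\Phi$ by at most

$$
1+\frac{16\lambda\alpha}{n}+\frac{16\lambda^2\alpha^2\gamma}{n}\le1+\frac{32\lambda\alpha}{n}.
$$

After all $Tm$ stages, $\Phi\le n\exp(32/144)<\frac32n$. Thus $\lambda\|f\|_\infty\le\ln(3n)$, which is the stated bound.

Finally, choose any $L$ of dimension $\lfloor n/2\rfloor$ with $\mathcal X+\mathbb Ra_1\subseteq L\subseteq\mathcal S^\perp$. $\square$

Consider the LO problem (1) with $Q=0$, $b=Ae$ and $c=e$. Its feasible pairs are the nonnegative vectors $x\in e+L$ and $s\in e+L^\perp$. The point $x=s=e$ is exactly centered and has gap $n$, so $N=4n$ and $t=\frac14$.

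**Theorem 3.** *Let $K\ge1$ and $0<\theta\le1$. Suppose that a deterministic algorithm, accessing $L$ only through (13), finds a feasible pair with $x^Ts\le(1-\theta)n$ whenever $K$ is a growth factor at $x=s=e$. Then, in the worst case, it makes at least*

$$
\frac{\theta}{144\,\Gamma}\min\{\sqrt n,\ (nK)^{1/3}\}-1
$$

*queries.*

**Proof.** Put $\beta=\theta/9$, $M=\beta n/\Gamma$ and

$$
T=\Big\lfloor\frac{M}{16n}\min\{\sqrt n,(nK)^{1/3}\}\Big\rfloor.
$$

We may assume that $T\ge1$. Suppose that the algorithm makes at most $T-1$ queries and outputs $(x,s)$. Append the query $(I,x-e)$, and pad to $T$ queries. If $x$ is feasible, the appended query returns $\xi=x-e$.

Choose

$$
a_1^0=a_2^0=-(1-\beta)e,\qquad m_1=\Big\lceil\frac{2M}{KT}\Big\rceil,\qquad m_2=1,\qquad\alpha_i=\frac{M}{Tm_i}.
$$

Then $\alpha_1\le K/2$, $T\le n/144$ and $Tm_i\le2M+T\le n/16$. Since $m_1\le\max\{2,4M/(KT)\}$,

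$$
\alpha_1^2\alpha_2^2m_1m_2=\frac{M^4}{T^4m_1}\ge\min\Big\{\frac{M^4}{2T^4},\frac{KM^3}{4T^3}\Big\}\ge1024n^2 .
$$

So Lemma 7 applies, and it gives $\|f_i\|_\infty\le\beta$. The vectors $p_i=a_i+e$ therefore satisfy

$$
0\le p_i\le(2\beta+\alpha_i)e,\qquad e^Tp_i\le3\beta n.
$$

We check that $K$ is a growth factor for the resulting $L$. Take $x^*=e+\frac34a_1=\frac14e+\frac34p_1$ and $s^*=e$. This pair is feasible and has $x^*s^*\ge\frac14e$. Its gap is at most $\frac14n+\frac94\beta n\le\frac12n$. Also $x^*\le(\frac5{12}+\frac38K)e\le Ke$. Thus (2) holds, and the output must be feasible.

It follows that $a_2\perp x-e$ and $a_1\perp s-e$. Since $x,s\ge0$,

$$
e^T(x-e)=p_2^T(x-e)\ge-3\beta n,\qquad e^T(s-e)=p_1^T(s-e)\ge-3\beta n.
$$

Hence $x^Ts=n+e^T(x-e)+e^T(s-e)\ge(1-6\beta)n>(1-\theta)n$, a contradiction. $\square$

With $\theta=1/32$, Theorems 2 and 3 agree up to a factor $O(\log n)$ for every $K$.

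Revealing $b$ and the vectors $\Delta y$ weakens Theorem 3 by at most one query. To see this, insert $(I,e)$ as the first query. Choose the rows of $A$ by applying Gram–Schmidt to the successive answers $\eta$ and completing to an orthonormal basis of $L^\perp$. Then $b=Ae$ and every $\Delta y=-A\eta$ are determined by the answers already given.

Lemma 7 also settles the exponent for regression in this model. For $1\le p\le\infty$, define

$$
\kappa=\Big|\frac12-\frac1p\Big|,\qquad\nu_p=\frac{\kappa}{1+\kappa}.
$$

Thus $\nu_p=|p-2|/(2p+|p-2|)$ for finite $p$, and $\nu_1=\nu_\infty=\frac13$.

**Theorem 4.** *Let $1\le p\le\infty$ and $\rho\ge1$. Suppose that a deterministic algorithm, accessing $L$ only through (13), always finds $x\in e+L$ with $\|x\|_p\le\rho\min_{z\in e+L}\|z\|_p$. Then, in the worst case, it makes at least*

$$
\frac{n^{\nu_p}}{3456\,\rho\,\Gamma^2}-1
$$

*queries.*

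**Proof.** Let $p'$ be the conjugate exponent of $p$. Put $\beta=1/(9\rho)$ and $T=\lfloor\beta n^{\nu_p}/(384\Gamma^2)\rfloor$. As before, suppose that $T\ge1$ and that at most $T-1$ queries are made. Append the query $(I,x-e)$, and pad to $T$ queries.

Let $m=\lfloor n/(16T)\rfloor$, so that $m\ge n/(32T)$. Set $(m_1,m_2)=(m,1)$ if $p\ge2$, and $(m_1,m_2)=(1,m)$ otherwise. With $\delta_i=Tm_i/n$, choose

$$
a_1^0=-e,\qquad a_2^0=e,\qquad\alpha_1=\frac\beta\Gamma\,\delta_1^{-1/p},\qquad\alpha_2=\frac1{2\Gamma}\,\delta_2^{-1/p'}.
$$

Since $32^\kappa<6$ and $T^{1+\kappa}\le\beta n^\kappa/(384\Gamma^2)$,

$$
\alpha_1\alpha_2\sqrt{m_1m_2}=\frac{\beta n}{2\Gamma^2T}\,m^\kappa\ge\frac{\beta n^{1+\kappa}}{12\Gamma^2T^{1+\kappa}}\ge32n.
$$

So Lemma 7 applies, with $\|f_1\|_\infty\le\beta$ and $\|f_2\|_\infty\le\frac12$.

The point $e+a_1=\alpha_1e_{B_1}+f_1$ lies in $e+L$ and has $p$-norm at most $2\beta n^{1/p}$. On the other hand, $a_2^Tx=a_2^Te\ge n/2$ and $\|a_2\|_{p'}\le2n^{1/p'}$. By Hölder's inequality,

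$$
\|x\|_p\ge\tfrac14n^{1/p}>\rho\cdot2\beta n^{1/p},
$$

a contradiction. $\square$

## 7. Concluding Remarks

With adaptively chosen weights, the square-root full-Newton step reduces the duality gap of a CQP by a fixed factor in every dimension. From a well-centered start, this keeps the classical $O(\sqrt n)$ bound on solves per constant reduction while using a single factorization per step. For deterministic algorithms with Newton-system access, the worst-case cost of one such reduction is $\min\{\sqrt n,(nK)^{1/3}\}$ solves, up to a factor $O(\log n)$. Other weights, other transformations and further factorizations cannot improve it.

The lower bounds concern one reduction of the gap or one regression problem. They do not apply to randomized algorithms or to algorithms that read the entries of $A$. The upper bounds count factorizations and solves, and they do not improve the best running times for dense problems. The method has not been tested numerically.
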